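\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Implicit Communication Across an LQG Consensus Flock: Broadcast Capacity up to Constant Factors in Dimension Below Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flock of $N$ agents runs the optimal controller of a linear quadratic Gaussian consensus problem. Each agent sees only its own state and those of its neighbors. One agent has a message for all the others, and the message can travel only through deviations from optimal control. We determine the capacity of this network up to constant factors, over all causal policies, for first-order agents with symmetric coupling on diffusive graphs of dimension $d<4$. This class includes periodic grids in one, two and three dimensions. If the flock tolerates a total control loss $V\le N$ per step, and each agent gives weight $\mu\in[0,1/2]$ to a fixed external reference, then
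\[
C(V)\asymp\min\Big\{\frac{V}{\log N},\ \frac{V}{N\mu^{d/2}},\ \Big(\frac VN\Big)^{2/(d+2)}\Big\}.
\]
Thus, when $\mu=0$ and the rate is low, a bit reaches all $N$ agents for a total loss of order $\log N$. Up to a constant factor, this is also the price of reaching the farthest agent alone. The saving is collective: if only $k$ agents may deviate, the price is of order $\log N+N/k$. The converse replaces the agents' inputs by a causal input that the receivers cannot distinguish from them, and that has little energy or few effective dimensions.
\end{abstract}

\begin{IEEEkeywords}
Implicit communication, linear quadratic Gaussian control, consensus, relay networks, capacity scaling
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{nimal} groups act on information that few of their members have. A small informed minority can steer a large group \cite{couzin}. In starling flocks, velocity fluctuations are correlated over distances comparable to the size of the flock, although each bird follows only a few neighbors. It has been suggested that these long correlations help the flock respond as a whole \cite{cavagna}. Robot swarms that operate without radios raise a quantitative version of the same question. How much control performance must a group give up so that what one member knows becomes known to all?

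Chen and G\"und\"uz \cite{cg} provide a framework for this question. They treat a linear quadratic Gaussian (LQG) plant as a channel, and define its capacity as the largest reliable rate compatible with a given control loss. They analyze one controller and one receiver. They leave open the extension to networks, and ask whether the loss accepted by a signaling agent can pay off for the whole system.

Two simple strategies suggest that a bit should cost a flock of $N$ agents a loss of order $N$. If the bit is passed from neighbor to neighbor, a constant fraction of the agents pay for a transmission. If the informed agent instead pushes alone and lets the control law spread its push, it competes with the process noise of all $N$ agents.

We show that the true price can be exponentially smaller. Our model is a flock of first-order agents with symmetric local coupling, on a graph where volume growth and diffusion resemble those of $\mathbb{R}^d$ with $d<4$. A weight $\mu\in[0,1/2]$ pulls each agent toward a fixed reference, so that disturbances spread over a correlation length $\mu^{-1/2}$. Delay is unconstrained. For this model we prove the following, with upper and lower bounds that match up to constant factors.
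\begin{itemize}
\item[1.] We determine the broadcast capacity $C(V)$ for every loss $V\le N$. The least loss per bit is of order $\log N+N\mu^{d/2}$. Apart from the logarithm, the flock pays once per correlation volume, however many agents that volume contains.
\item[2.] The least loss per bit for one receiver at distance $\Delta$ is of order $\log(2\Delta)+\sqrt\mu\,\Delta$.
\item[3.] If $\mu=0$ and only $k$ agents may deviate from optimal control, the least loss per bit for broadcast is of order $\log N+N/k$. Reaching the logarithmic price therefore takes on the order of $N/\log N$ participants.
\end{itemize}

The mechanism is specific to implicit communication, where signal and noise enter the plant at the same place. Below four dimensions, the slow motion of an agent is dominated by noise averaged over a large region. An informed ball of radius $r$ can compete with that average by pushing in unison for $r^2$ steps. The energy needed does not depend on $r$, and the push can be read throughout the ball of radius $2r$. Each doubling of the informed region has the same price, until the correlation length or the available bandwidth stops the growth. Most of our work goes into showing that no nonlinear or adaptive policy does better by more than a constant factor.

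Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:broadcast} states the capacity theorem and proves achievability. Section \ref{sec:variants} treats a single receiver and limited participation. Section \ref{sec:proofs} contains the converse proofs, and Section \ref{sec:con} concludes.

\subsection{Notations}
Logarithms are natural and rates are in nats. Mutual information and differential entropy are $\mathcal I(\cdot;\cdot)$ and $h(\cdot)$, and $x^t=(x_1,\dots,x_t)$. A \emph{signal} is a square-summable array indexed by time and agents, with Euclidean norm $\|\cdot\|$. Restriction to a set $E$ of agents is written $1_E$. Functions on the agents act on signals by multiplication. The letters $c,C$ denote positive constants that depend only on the parameters $d,\beta$ of Section \ref{sec:model}, and $a\asymp b$ means $cb\le a\le Cb$.

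For a finite-rank operator $X$, $\|X\|_p$ is the $\ell^p$ (quasi-)norm of its singular values. We use two standard inequalities \cite{mccarthy}:
\begin{align}\label{eq:schatten}
\|XY\|_p\le\|X\|_{p_1}\|Y\|_{p_2}\quad\Big(\frac1p=\frac1{p_1}+\frac1{p_2}\Big),\qquad
\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p\quad(0<p\le1).
\end{align}

\section{Related Work}\label{sec:related}
The capacity of a controlled system under a cost constraint was studied by Charalambous, Kourtellaris and Tzortzis \cite{ckt}. For LQG plants, \cite{cg} treats noiseless observations and gives an achievable rate for noisy ones. Rips and Sabag \cite{rips} give a convex upper bound when the controller and the receiver share a noisy measurement, and prove it tight for scalar systems. In \cite{cg2}, a leader conveys a target to a follower, and both see the entire state. None of these models requires the message to be relayed, so they do not address how its price grows with the size of the system.

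Our dynamics are the linear alignment model of \cite{jlm} with noise. The dependence of its fluctuations on dimension is well understood \cite{bamieh}, but that analysis involves no messages. Bryant and Machta \cite{bryant} estimate the energy needed to send a bit through a passive medium, including a diffusive one. In our setting every point of the medium can decode and act, and Theorem \ref{thm:k} measures the difference this makes.

Our coding method comes from wireless relaying. Decode-and-forward with coherent combining is due to Cover and El Gamal \cite{ceg}, and was extended to many relays in \cite{xie,reznik}. Staged cooperative broadcast appears in \cite{maric,sirkeci}, cooperation across a hierarchy of scales in \cite{olt}, and energy-per-bit bounds for multicast in \cite{jain}. These works concern channels with prescribed path gains and receiver noises. In a flock, the same dynamics propagate both signal and noise, and the noise is correlated over long distances and times. Each agent also learns its own past noise, and such knowledge can greatly reduce the energy per bit \cite{borade}. A converse has to allow for all of these effects.

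Our converse borrows the determinant argument that Cover and Pombra \cite{cp} used to show that feedback at most doubles Gaussian capacity. We combine it with a causal version of balayage, the sweeping of charges in potential theory, and with weighted energy estimates of Caccioppoli--Agmon type \cite{agmon}. We know of no earlier matching bounds for implicit communication across a large network.

\section{System Model and Preliminaries}\label{sec:model}
\subsection{LQG Consensus Flocks}
The agents are the $N\ge2$ vertices of a connected graph of diameter $L$. Let $B(i,r)=\{j:\dist(i,j)\le r\}$. Agent $i$ has a scalar state $x_{i,t}$, such as a heading, and chooses $u_{i,t}$. The system is
\begin{align}
x_{t+1}=x_t+u_t+w_t,\qquad x_1=0,
\end{align}
where the $w_t\sim\mathcal N(0,I)$ are independent.

Let $P$ be a symmetric, positive semidefinite stochastic matrix with $P(i,j)=0$ whenever $\dist(i,j)>1$. Fix $\mu\in[0,1/2]$, and put $A=(1-\mu)P$ and $K=I-A$. Thus $(Kx)_i$ is the misalignment of agent $i$ with a mixture of its neighborhood average and the reference $0$. The control cost is
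\begin{align}
J_n=\frac1n\E\Big[\sum_{t=1}^n\big(\|Kx_t\|^2+u_t^\top Au_t\big)+x_{n+1}^\top Kx_{n+1}\Big].
\end{align}
Since $A+K=I$, we have
$\|Kx\|^2+u^\top Au+(x+u)^\top K(x+u)=x^\top Kx+\|u+Kx\|^2$.
Hence, with $s_t=u_t+Kx_t$, every causal policy satisfies
\begin{align}\label{eq:loop}
J_n=\tr K+\frac1n\sum_{t=1}^n\E\|s_t\|^2,\qquad x_{t+1}=Ax_t+s_t+w_t .
\end{align}
The optimal policy is the local alignment rule $u_t=-Kx_t$, with cost $J^*=\tr K$. As in \cite{cg}, we call $s_t$ the communication signal.

\begin{remark}
The weights were chosen to make \eqref{eq:loop} exact. Consider any other LQG cost with optimal gain $K$, input weight $G$, and terminal weight equal to its Riccati solution $\Gamma$. Its loss per step is $\E[s_t^\top(G+\Gamma)s_t]$, so our results carry over if the eigenvalues of $G+\Gamma$ lie between two positive constants. When $P\succeq I/2$, one example is $G=I$ with state weight $K^2A^{-1}$.
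\end{remark}

Throughout, the graph is \emph{diffusive of dimension $d$}, with $1\le d<4$. This means that for some $\beta\ge1$ and all agents $i,j$,
\begin{align}
\beta^{-1}r^d\le|B(i,r)|&\le\beta r^d &&(1\le r\le L),\label{eq:F1}\\
P^t(i,i)&\le\beta\,(t^{-d/2}+L^{-d}) &&(t\ge1),\label{eq:F2}\\
P^t(i,j)&\ge\beta^{-1}t^{-d/2} &&(t\ge\max\{1,\dist(i,j)^2\}).\label{eq:F3}
\end{align}
In particular $N\asymp L^d$, and the upper bound in \eqref{eq:F1} holds for all $r\ge1$. The lazy random walk on the periodic grid $(\mathbb Z/M\mathbb Z)^d$ satisfies these conditions with $\beta$ independent of $M$. Lattice structure is not needed: for lazy walks with edge weights bounded below, estimates of this type follow from volume growth and a Poincar\'e inequality \cite{delmotte}.

\begin{lemma}\label{lem:green}
For $1\le r\le5L$, every diagonal entry of $(I+r^2(I-P))^{-2}$ is at most $Cr^{-d}$.
\end{lemma}
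\begin{IEEEproof} See Appendix A. \end{IEEEproof}

\subsection{Implicit Communication in a Flock}
A leader $o$ holds a message $m$, uniform on $\{1,\dots,\lceil e^{nR}\rceil\}$ and independent of the noise. The \emph{view} of agent $i$ at time $t$ consists of the states of $B(i,1)$ up to time $t$. In a code of length $n$, each $u_{i,t}$ is an arbitrary measurable function of the view of $i$, and the leader may also use $m$. Since $K$ is local, we may equally regard $s_{i,t}$ as the quantity chosen. Each agent in a given set of receivers estimates $m$ from its view at time $n+1$.

A rate $R$ is achievable with loss $V$ if there are codes with $J_n\le J^*+V$ for which the probability that any receiver errs tends to $0$ as $n\to\infty$. The flock is fixed in this limit. The broadcast capacity $C(V)$ is the supremum of achievable rates when every agent other than $o$ is a receiver. The \emph{price} is the infimum of $V/R$ over achievable pairs with $R>0$. It is the total control loss of the flock per nat delivered.

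\section{Broadcast to the Whole Flock}\label{sec:broadcast}
\subsection{Capacity}
\begin{theorem}\label{thm:main}
Consider a flock on a diffusive graph of dimension $1\le d<4$, with any leader and any $\mu\in[0,1/2]$. For $0<V\le N$,
\begin{align}\label{eq:main}
C(V)\asymp\min\Big\{\frac{V}{\log N},\ \frac{V}{N\mu^{d/2}},\ \Big(\frac VN\Big)^{2/(d+2)}\Big\},
\end{align}
where the middle term is omitted if $\mu=0$. The price of broadcast is
\begin{align}
\Pi\asymp\log N+N\mu^{d/2}.
\end{align}
The implied constants depend only on $d$ and $\beta$.
\end{theorem}

Each term in \eqref{eq:main} has its own cause. The first counts the spatial scales between one agent and the whole flock. The second counts correlation volumes. The third is a bandwidth limit. A collective motion of size $r$ takes $r^2$ steps, so at rate $R$ cooperation is efficient only up to the size $R^{-1/2}$. When $\mu=0$, the logarithmic price persists up to rates of order $L^{-2}(\log N)^{2/d}$.

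The theorem also bears on the closing question of \cite{cg}. Suppose each nat delivered is worth a given amount $\theta$ to every agent, in units of control cost. Implicit communication then yields a net gain exactly when $\theta>\Pi/N$. This threshold is of order $(\log N)/N+\mu^{d/2}$. For $\mu=0$, information of any fixed positive value is worth broadcasting in a large enough flock. For fixed $\mu>0$, the threshold stays bounded away from zero.

\subsection{Achievability Proof}
A \emph{link} is a triple $(S,D,r)$, consisting of a nonempty set $S$ of senders, a set $D$ of listeners, and an integer $1\le r\le5L$ with $\mu r^2\le25$. Every listener must be within distance $r$ of every sender. The \emph{pulse} of the link starting at time $t_0$ is the unit-norm signal equal to $(|S|r^2)^{-1/2}$ on $S$ at times $t_0\le t<t_0+r^2$, and zero elsewhere.

\begin{lemma}\label{lem:pulse}
There is a constant $c_0>0$ with the following property. Let $f$ be the pulse of a link starting at $t_0$, and let $i$ be a listener. Some linear function of $(x_{i,t})_{t<t_0+3r^2}$ equals $\ip{\gamma}{s+w}$, where $\gamma\ne0$ is deterministic and
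\[
\ip{\gamma}{f}^2\ge c_0\,|S|\,r^{-d}\,\|\gamma\|^2 .
\]
\end{lemma}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

When $|S|\asymp r^d$, each listener thus captures a constant fraction of the pulse energy, at every scale $r$. A \emph{schedule} is a finite sequence of links $(S_e,D_e,r_e)$, $e=1,\dots,H$, in which every sender is the leader or a listener of an earlier link.

\begin{lemma}\label{lem:code}
Given a schedule and $R>0$, put $p_e=8Rr_e^{d+2}/(c_0|S_e|)$. Suppose that
\begin{align}\label{eq:load}
\sum_{e:\,j\in S_e}p_e\le1\quad\text{for every agent }j.
\end{align}
Then rate $R$ is achievable to all listeners with loss $CR\sum_e r_e^d/|S_e|$. Only senders deviate from optimal control.
\end{lemma}
\begin{IEEEproof}
Use $3H$ frames of $n_0$ steps each. Split the message into $2H$ parts of $3n_0R/2$ nats each. In frame $b$, link $e$ carries part $b-e+1$, if that part exists. For every link and frame, draw an independent codebook with i.i.d. $\mathcal N(0,p_e)$ symbols and length $\lfloor n_0/r_e^2\rfloor-2$. The symbols multiply consecutive, disjoint pulses of the link. Each sender uses its own estimate of the part, formed in an earlier frame, and the signals of different links are added. A sender stays silent on a link if the selected codeword has more than twice its mean energy.

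First consider an ideal system, in which all senders use the true parts and never stay silent. Averaged over codebooks, the transmitted symbols, $s$ and $w$ are jointly Gaussian, and $s$ is independent of $w$. The pulses of one link are orthonormal, so \eqref{eq:load} gives
\[
\mathrm{Var}\ip{\gamma}{s}\le\sum_ep_e\|1_{S_e}\gamma\|^2\le\|\gamma\|^2
\]
for every $\gamma$. Let $X$ be a symbol of link $e$, and let $Z$ be a listener's statistic for it from Lemma \ref{lem:pulse}. Their squared correlation is at least $p_ec_0|S_e|r_e^{-d}/2=4Rr_e^2$. Hence $\mathcal I(X;Z)\ge2Rr_e^2$.

The symbols are independent, so the mutual information between the codeword and the vector of its statistics is at least $2Rn_0-O(1)$. The information density of two jointly Gaussian vectors has variance equal to the sum of their squared canonical correlations, which is at most $n_0$. The other codewords are independent of both vectors. By Chebyshev's inequality and Shannon's threshold bound \cite{shannon}, the listener decodes $3n_0R/2$ nats with vanishing error probability.

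The real system agrees with the ideal one until the first decoding error or silenced codeword. The numbers of links, frames and agents do not depend on $n_0$, so the probability of such an event tends to $0$. In all cases the real energy per step is bounded independently of $n_0$. The mean loss is therefore at most $\sum_ep_e/r_e^2+o(1)$. By Markov's inequality, some choice of codebooks has loss at most $2\sum_ep_e/r_e^2$ and vanishing error probability.
\end{IEEEproof}

We now show that every rate $0<R\le1$ is achievable for broadcast with loss at most
\begin{align}\label{eq:ach}
CR\big(\log N+N\mu^{d/2}+NR^{d/2}\big).
\end{align}
This gives the lower bound in \eqref{eq:main} and, as $R\to0$, the upper bound on $\Pi$.

Suppose first that $R\le c_1$, where $c_1$ is a small constant. Let $\ell\ge1$ be the largest power of two with $\ell\le L$, $\mu\ell^2\le1$ and $R\ell^2\le c_1$. The schedule has two stages.

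\emph{Growth.} Use the link $(\{o\},B(o,1),1)$, followed by $(B(o,a),B(o,2a),3a)$ for the powers of two $1\le a<\ell$. These $1+\log_2\ell$ links inform $B(o,\ell)$.

\emph{Spreading.} Choose a maximal set of centers that contains $o$ and has pairwise distances greater than $\ell$. The balls of radius $\ell$ around the centers cover the graph. By \eqref{eq:F1}, there are at most $CN/\ell^d$ of them, and each agent lies in at most $C$. Joining centers at distance at most $3\ell$ gives a connected graph. Visit it in breadth-first order from $o$, and at center $j$ use the link $(B(j,\ell),B(j,4\ell),5\ell)$.

Every link has $r_e^d/|S_e|\le C$. The left side of \eqref{eq:load} is therefore at most $CR\ell^2$, since the growth links contribute a geometric series. This is at most $1$ if $c_1$ is small enough. Lemma \ref{lem:code} gives loss $CR(1+\log\ell+N/\ell^d)$, which is bounded by \eqref{eq:ach} because $\ell$ is maximal.

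If $c_1<R\le1$, let each agent apply $u_{j,t}=\xi_{j,t}-x_{j,t}$, where $\xi_j$ is a sequence of codewords of power at most $e^4$. Its neighbors see $x_{j,t+1}=\xi_{j,t}+w_{j,t}$, a Gaussian channel of capacity above $2$. Pipelined decode-and-forward along a spanning tree achieves rate $R$. Here $s_t=\xi_t-Ax_t$, so the loss is at most $CN$. This again satisfies \eqref{eq:ach} and completes the achievability proof.

\begin{remark}
For $R\le c_1$, and in the absence of decoding errors, each agent adds to its optimal control a signal that depends only on the message. The separation structure of \cite{cg} thus remains optimal within a constant factor in a flock.
\end{remark}

\section{A Single Receiver and Limited Participation}\label{sec:variants}
\subsection{A Single Receiver}
\begin{theorem}\label{thm:uni}
Under the assumptions of Theorem \ref{thm:main}, the price of communicating to one receiver at distance $\Delta\ge1$ from the leader is of order
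\[
\log(2\Delta)+\sqrt\mu\,\Delta .
\]
\end{theorem}

For achievability, let $\ell$ be the largest power of two with $\ell\le\Delta$ and $\mu\ell^2\le1$. After the growth stage, use the links $(B(j,\ell),B(j,4\ell),5\ell)$, with centers spaced $\ell$ apart on a shortest path to the receiver. Condition \eqref{eq:load} holds for small $R$. The price is then at most $C(1+\log\ell+\Delta/\ell)$, and $\Delta/\ell\le2+2\sqrt\mu\,\Delta$. The converse is in Section \ref{sec:conv-uni}.

\subsection{Limited Participation}
Now require that $s_{j,t}\equiv0$ outside a set of at most $k$ agents, which the code designer may choose.

\begin{theorem}\label{thm:k}
Under the assumptions of Theorem \ref{thm:main}, let $\mu=0$ and $1\le k\le N$. The price of broadcast with at most $k$ deviating agents is of order
\[
\log N+N/k .
\]
\end{theorem}

In particular, a leader acting alone pays a price of order $N$, whatever policy it uses.

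For achievability, let $\ell\le L$ be the largest power of two with $|B(o,\ell)|\le k$, and run the growth stage to inform $S=B(o,\ell)$. If $|B(o,1)|>k$, skip this stage and take $S=\{o\}$. In both cases $|S|\ge ck$ by \eqref{eq:F1}. Finish with one link from $S$ to all agents, with $r=L$. For small $R$, Lemma \ref{lem:code} gives a price of at most $C(\log N+N/k)$. The converse is in Section \ref{sec:conv-k}.

\section{Proofs}\label{sec:proofs}
Fix codes of rate $R>0$ and loss $V$ with vanishing error probability. Take $n$ so large that, by Fano's inequality, the view of each receiver carries at least $nR/2$ nats about $m$. Extend $s$ by zero outside $1\le t\le n$. For a set $E$ of agents, put $V_E=\E\|1_Es\|^2/n$. By \eqref{eq:loop}, $\sum_jV_{\{j\}}\le V$.

\subsection{Indistinguishable Inputs}
The \emph{response} to a signal $f$ that starts at time $1$ is $(\mathcal Gf)_{t+1}=\sum_{u=1}^tA^{t-u}f_u$. Thus $x=\mathcal G(s+w)$. A linear map $\mathcal T$ on such signals is \emph{causal} if $(\mathcal Tf)_t$ depends only on $f^t$. It is \emph{invisible} on a set $O$ if $\mathcal G\mathcal Tf$ and $\mathcal Gf$ agree on $O$ for every $f$.

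\begin{lemma}\label{lem:info}
Let $S$ contain the leader and omit some receiver. Let $\mathcal T$ be causal and invisible on $O=\bigcup_{j\notin S}B(j,1)$. Put $\tilde s=\mathcal T(1_Ss)$, and let $\Sigma$ be the second-moment matrix of $\tilde s^n$. Then
\[
nR/2\le\log\det(I+\Sigma)\le\E\|\tilde s\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $y=w+\tilde s$. On $O$ we have $x=\mathcal G(y+1_{S^c}s)$, and $1_{S^c}s_t$ is a function of the states of $O$ up to time $t$. By induction, the states of $O$ up to time $t+1$ are functions of $y^t$. They include the view of a receiver, so $nR/2\le\mathcal I(m;y^n)$.

We now argue as in \cite{cp}. By causality, $\tilde s_t$ is a function of $(m,w^{t-1})$. For either sign,
\[
h(w^n\pm\tilde s^n)\ge h(w^n\pm\tilde s^n\mid m)\ge\sum_{t}h(w_t\pm\tilde s_t\mid m,w^{t-1})=h(w^n).
\]
Let $\Sigma_\pm$ be the second-moment matrices of $w^n\pm\tilde s^n$. The Gaussian bound on entropy gives $\mathcal I(m;y^n)\le\frac12\log\det\Sigma_+$ and $\log\det\Sigma_-\ge0$. Since $(\Sigma_++\Sigma_-)/2=I+\Sigma$, concavity yields
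\[
\mathcal I(m;y^n)\le\tfrac12\log\det\Sigma_++\tfrac12\log\det\Sigma_-\le\log\det(I+\Sigma)\le\tr\Sigma .
\]
\end{IEEEproof}

Lemma \ref{lem:info} accounts for all nonlinearity and adaptation. What remains is the deterministic task of finding good maps $\mathcal T$.

\subsection{The Sweeping Operator}
Let $U$ be a proper subset of the agents, and put
\[
\rho_j=1+\dist(j,U^c)/100 .
\]
We let an input diffuse inside $U$ in a hidden field $\varphi$, and release it at $j$ at a rate of about $\rho_j^{-2}$. Formally, set $\varphi_0=0$ and
\begin{align}\label{eq:sweep}
\varphi_t=1_U\,(1+\rho^{-2})^{-1}(A\varphi_{t-1}+f_t),\qquad (T_Uf)_t=f_t+A\varphi_{t-1}-\varphi_t .
\end{align}
The map $T_U$ is causal and time invariant. Telescoping gives $(\mathcal Gf-\mathcal GT_Uf)_{t+1}=\varphi_t$. Hence $T_U$, and every power of it, is invisible on $U^c$.

For $r\ge1$, let $\Lambda_r$ be the operator on signals indexed by $t\in\mathbb Z$ that acts at temporal frequency $\omega$ as the matrix
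\[
I+r^2(I-P)+r^2|1-e^{\mathrm i\omega}|\,I .
\]
It penalizes variation over distances below $r$ and times below $r^2$.

\begin{lemma}\label{lem:sweep}
Write $T=T_U$. The following hold for every signal $f$.
\begin{itemize}
\item[(a)] $\|Tf\|\le C\|(1+\mu\rho^2)^{-1}f\|$.
\item[(b)] If $\rho\le r\le5L$ everywhere, and $f$ is supported on a set $E\subseteq U$ where $\rho\ge r/200$, then $\|Tf\|^2\le C|E|r^{-d}\|f\|^2$.
\item[(c)] If $\rho\le r$ everywhere and $W=r/\rho$, then $\|\Lambda_r^{1/2}W^aTf\|\le C\|W^{a+1}f\|$ for $a=0,1,\dots,5$.
\end{itemize}
\end{lemma}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

Part (a) discounts inputs that lie deeper in $U$ than a correlation length. Part (b) discounts inputs from small sets. Part (c) says that sweeping smooths the input in space and time.

\subsection{Converse Proof of Theorem \ref{thm:uni}}\label{sec:conv-uni}
For an integer $0\le r<\Delta$, take $S=B(o,r)$ and $U=B(o,r-1)$, with $U=\emptyset$ if $r=0$. No agent outside $S$ sees a state in $U$, so Lemma \ref{lem:info} applies with $\mathcal T=T_U$. The case $r=0$ gives $R\le2V$.

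For $j\in S$ we have $\rho_j\ge(r-\dist(o,j))/100$. Lemma \ref{lem:sweep}(a) therefore gives
\[
R\le C\sum_{j\in B(o,r)}\frac{V_{\{j\}}}{\big(1+\mu(r-\dist(o,j))^2\big)^2}.
\]
Sum over $0\le r<\Delta$, and use $\sum_{q\ge0}(1+\mu q^2)^{-2}\le C\mu^{-1/2}$ for $\mu>0$. This proves $R\sqrt\mu\,\Delta\le CV$.

For the logarithmic term, let $E_0=B(o,1)$ and $E_l=B(o,2^l)\setminus B(o,2^{l-1})$ for $l\ge1$. Take $r=2^q<\Delta$ with $q\ge1$. Then $\rho\le1+2r/100\le r$ everywhere, and $\rho\ge r/200$ on $B(o,r/2)\subseteq U$. Apply Lemma \ref{lem:sweep}(b) to $1_{E_l}s$ for $l<q$, and Lemma \ref{lem:sweep}(a) for $l=q$. The triangle and Cauchy--Schwarz inequalities give
\[
R\le C\Big(\sum_{l\le q}2^{-(q-l)d/2}\,V_{E_l}^{1/2}\Big)^2\le C\sum_{l\le q}2^{-(q-l)d/2}\,V_{E_l}.
\]
When we sum over $q$, each $V_{E_l}$ receives a bounded total weight. Together with $R\le2V$, this gives
\begin{align}\label{eq:logbound}
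R\log(2\Delta)\le CV ,
\end{align}
and completes the proof.

\subsection{Converse Proof of Theorem \ref{thm:main}}
We prove one bound for each term in \eqref{eq:main}. The first two hold for all $V$, and so also give the lower bound on $\Pi$.

\emph{Step 1: scales.} Some receiver is at distance at least $\max\{1,L/2\}$ from $o$. Since $N\le\beta L^d$, inequality \eqref{eq:logbound} gives $R\log N\le CV$.

\emph{Step 2: correlation volumes.} Let $\mu>0$ and $i\ne o$. Take $S=\{i\}^c$ and $U=B(i,1)^c$, so that $\rho_j\ge\dist(i,j)/100$. Lemmas \ref{lem:info} and \ref{lem:sweep}(a) give
\[
R\le C\sum_j V_{\{j\}}\big(1+\mu\,\dist(i,j)^2\big)^{-2}.
\]
Splitting into dyadic shells around $j$ and using \eqref{eq:F1},
\[
\sum_i\big(1+\mu\,\dist(i,j)^2\big)^{-2}\le C\mu^{-d/2}\sum_{l\ge0}2^{l(d-4)}\le C\mu^{-d/2}.
\]
Summing over $i\ne o$ gives $RN\mu^{d/2}\le CV$.

\emph{Step 3: bandwidth.} Fix $i\ne o$ and keep $S=\{i\}^c$. For powers of two with $2\le r<2L$, define
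\begin{align}\label{eq:shells}
F_r=B(i,r)\setminus B(i,r/2),\qquad U_r=B(i,2r)\setminus B(i,1),\qquad T_r=T_{U_r}.
\end{align}
The function $\rho$ of $U_r$ satisfies $\rho\le r$ everywhere and $\rho\ge r/200$ on $F_r\subseteq U_r$.

We first show that six sweeps leave about $n/r^2$ effective dimensions. Let $\chi_r$ restrict signals to the agents $B(i,2r+1)$ and the times $1,\dots,n$. Jensen's inequality, applied in an eigenbasis of $\chi_r\Lambda_r^{-1}\chi_r$, gives
\[
\|\chi_r\Lambda_r^{-1/2}\|_6^6=\tr\big[(\chi_r\Lambda_r^{-1}\chi_r)^3\big]\le\tr(\chi_r\Lambda_r^{-3}\chi_r).
\]
For $\alpha>0$ we have $\int_{-\pi}^{\pi}(\alpha+r^2|1-e^{\mathrm i\omega}|)^{-3}d\omega\le Cr^{-2}\alpha^{-2}$. By Lemma \ref{lem:green} and \eqref{eq:F1},
\[
\tr(\chi_r\Lambda_r^{-3}\chi_r)\le\frac{Cn}{r^2}\sum_{j\in B(i,2r+1)}(I+r^2(I-P))^{-2}(j,j)\le\frac{Cn}{r^2}.
\]
Lemma \ref{lem:sweep}(c) now shows that each operator
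\[
Y_a=\chi_rW^aT_rW^{-a-1}\chi_r=(\chi_r\Lambda_r^{-1/2})(\Lambda_r^{1/2}W^aT_rW^{-a-1}\chi_r),\qquad a=0,\dots,5,
\]
satisfies $\|Y_a\|_6\le C(n/r^2)^{1/6}$. The map $T_r$ is causal and preserves support in $B(i,2r+1)$. Hence $\chi_rT_r^6\chi_r=Y_0Y_1\cdots Y_5W^6$. Since $W\le200$ on $F_r$, inequality \eqref{eq:schatten} gives
\begin{align}\label{eq:nuclear}
\|\chi_rT_r^6\chi_r1_{F_r}\|_1\le Cn/r^2 .
\end{align}

Let $\ell\ge1$ be a power of two, and define
\[
\mathcal Tf=1_{B(i,\ell)}f+\sum_{r>\ell}T_r^6(1_{F_r}f).
\]
The ball and the shells partition the agents, so $\mathcal T$ is causal and invisible on $B(i,1)$. Let $\Phi$ be the second-moment matrix of $1_Ss^n$. The matrix in Lemma \ref{lem:info} is $\Sigma=(X_0+X)(X_0+X)^\top$, where
\[
X_0=1_{B(i,\ell)}\Phi^{1/2},\qquad X=\sum_{r>\ell}\chi_rT_r^6\chi_r1_{F_r}\Phi^{1/2}.
\]
Since $\|1_{F_r}\Phi^{1/2}\|_2^2\le nV_{F_r}$, inequalities \eqref{eq:schatten} and \eqref{eq:nuclear} give
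\[
\|X\|_{2/3}^{2/3}\le C\sum_{r>\ell}(n/r^2)^{2/3}(nV_{F_r})^{1/3}=Cn\sum_{r>\ell}(V_{F_r}/r^4)^{1/3}.
\]
Also $\Sigma\preceq2X_0X_0^\top+2XX^\top$, and $\log(1+y)\le3y^{1/3}$ for $y\ge0$. Therefore
\[
\log\det(I+\Sigma)\le2\|X_0\|_2^2+\log\det(I+2XX^\top)\le2nV_{B(i,\ell)}+C\|X\|_{2/3}^{2/3}.
\]
Lemma \ref{lem:info} now yields
\[
R\le CV_{B(i,\ell)}+C\sum_{r>\ell}(V_{F_r}/r^4)^{1/3}.
\]

Average this bound over $i\ne o$, and put $\nu=V/N\le1$. By \eqref{eq:F1}, the average of $V_{B(i,r)}$ is at most $C\nu r^d$. Concavity of the cube root and $d<4$ give
\[
R\le C\nu\ell^d+C\nu^{1/3}\ell^{(d-4)/3}.
\]
Choose $\ell$ within a factor of two of $\nu^{-1/(d+2)}$. Both terms are then of order $\nu^{2/(d+2)}$, which completes the proof.

\subsection{Converse Proof of Theorem \ref{thm:k}}\label{sec:conv-k}
Step 1 above gives $R\log N\le CV$. Let $\mathcal K$ be the set of agents that may deviate. For $i\ne o$, use $S=\{i\}^c$, the shells \eqref{eq:shells}, and the map
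$\mathcal Tf=1_{B(i,1)}f+\sum_rT_r(1_{F_r}f)$.
Lemmas \ref{lem:info} and \ref{lem:sweep}(b), with $E=F_r\cap\mathcal K$, give
\[
\sqrt R\le CV_{B(i,1)}^{1/2}+C\sum_r\big(|F_r\cap\mathcal K|\,r^{-d}\big)^{1/2}V_{F_r}^{1/2}.
\]
Over $i\ne o$, the average of $|F_r\cap\mathcal K|r^{-d}$ is at most $Ck/N$, and the average of $V_{F_r}$ is at most $CVr^d/N$. By Cauchy--Schwarz,
\[
\sqrt R\le C\sqrt{V/N}+C\sqrt{kV/N}\sum_r\sqrt{r^d/N}\le C\sqrt{kV/N},
\]
because $r$ runs over powers of two below $2L$. Thus $RN/k\le CV$, as required.

\section{Conclusion and Future Work}\label{sec:con}
We determined, up to constant factors, the trade-off between control loss and broadcast rate in first-order LQG consensus flocks of dimension below four, for losses up to one unit per agent per step. The price of a bit is set by the number of spatial scales and the number of correlation volumes. When correlations span the flock, the price is logarithmic in the number of agents. Reaching it requires many agents to signal together.

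Several questions remain. We have not found the sharp constants, even on a line. Both halves of the proof use $d<4$, and we make no claim in higher dimensions. Lemma \ref{lem:info} holds for any closed-loop matrix, but the estimates of Lemma \ref{lem:sweep} rely on diffusion. Agents with inertia support waves and would need a different sweeping operator. Finally, our codes use long blocks, and the price of a bit that must arrive by a deadline is open.

\section*{Appendix A}
\subsection*{A.1 Proof of Lemma \ref{lem:green}}
With $q=r^2/(1+r^2)$,
\[
(I+r^2(I-P))^{-2}=(1-q)^2\sum_{t\ge0}(t+1)q^tP^t .
\]
By \eqref{eq:F2} and $r\le5L$, we have $P^t(j,j)\le C(t+1)^{-d/2}+Cr^{-d}$. The coefficients of the series sum to one, so the second term contributes at most $Cr^{-d}$. Since $d<4$, $\sum_t(t+1)^{1-d/2}q^t\le Cr^{4-d}$. As $(1-q)^2\le r^{-4}$, the first term also contributes at most $Cr^{-d}$.

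\subsection*{A.2 Proof of Lemma \ref{lem:pulse}}
Put $\tau=r^2$. Let $a_t=1$ for $t_0+2\tau\le t<t_0+3\tau$, let $a_t=-1$ for $t_0-\tau<t\le t_0$, and let $a_t=0$ otherwise. With $x_t=0$ for $t\le1$,
\[
\sum_ta_tx_{i,t}=\ip{\gamma}{s+w},\qquad\gamma_u=\sum_{t>u}a_tA^{t-1-u}\delta_i\quad(u\ge1),
\]
where $\delta_i$ is the $i$th coordinate vector.

The pulse does not affect the negative window. It reaches the positive window through powers $A^l$ with $\tau\le l\le3\tau$. For these, $(1-\mu)^l\ge e^{-6\mu\tau}\ge c$, so \eqref{eq:F3} gives $A^l(i,j)\ge cr^{-d}$ for $j\in S$. Hence
\begin{align}\label{eq:sig}
\ip{\gamma}{f}^2\ge c\big(\tau^2|S|r^{-d}\big)^2/(|S|\tau)=c\,\tau^3|S|r^{-2d}.
\end{align}

To bound $\|\gamma\|^2$, extend the sum over $u$ to $\mathbb Z$ and diagonalize $A$. By Parseval's identity, an eigenvalue $\lambda\in[0,1]$ contributes its spectral weight at $i$ times
\[
\psi(\lambda)=\sum_u\Big(\sum_{t>u}a_t\lambda^{t-1-u}\Big)^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat a(\omega)|^2}{|1-\lambda e^{\mathrm i\omega}|^2}\,d\omega .
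\]
Since $\sum_ta_t=0$, at most $4\tau$ terms of $\psi(1)$ are nonzero, and $\psi(1)\le4\tau^3$. Moreover,
$|1-\lambda e^{\mathrm i\omega}|\ge\max\{1-\lambda,\ |1-e^{\mathrm i\omega}|/2\}$. It follows that
\[
\psi(\lambda)\le\min\Big\{\frac{2\tau}{(1-\lambda)^2},\,16\tau^3\Big\}\le\frac{C\tau^3}{(1+\tau(1-\lambda))^2}.
\]
The matrices $A$ and $P$ have the same eigenvectors, and each eigenvalue of $A$ is at most the corresponding one of $P$. Lemma \ref{lem:green} therefore gives $\|\gamma\|^2\le C\tau^3r^{-d}$. Comparing this with \eqref{eq:sig} proves the lemma.

\section*{Appendix B}
This appendix proves Lemma \ref{lem:sweep}. The recursion \eqref{eq:sweep} is a strict contraction, so by Parseval's identity it suffices to work at one temporal frequency. Let $z=e^{-\mathrm i\omega}$, and let $f,\varphi\in\mathbb C^N$ now denote Fourier transforms. Inner products are conjugate linear in the first argument. We have $\varphi=0$ off $U$, and
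\begin{align}\label{eq:freq}
(\rho^{-2}+I-zA)\varphi=f\ \text{ on }U,\qquad
Tf=\rho^{-2}\varphi+1_{U^c}(f+zA\varphi).
\end{align}
Let $\partial$ be the set of agents in $U$ that are adjacent to $U^c$. Then $\rho=1.01$ on $\partial$, $\rho=1$ on $U^c$, and
\begin{align}\label{eq:bdry}
\|1_{U^c}Tf\|\le\|1_{U^c}f\|+\|1_\partial\varphi\| .
\end{align}

\subsection*{B.1 A Weighted Energy Inequality}
Define
\begin{align*}
\mathcal E(v)&=\ip{v}{(I-A)v}=\mu\|v\|^2+\tfrac12\sum_{j,l}A_{jl}|v_j-v_l|^2,\\
Q(v)&=\|v/\rho\|^2+\mathcal E(v)+|1-z|\,\|v\|^2 .
\end{align*}
For a real function $g$ on the agents, let $|\nabla g|_l=\max_{j\in B(l,1)}|g_j-g_l|$. We claim that
\begin{align}\label{eq:cacc}
Q(g\varphi)\le8|\ip{g\varphi}{gf}|+12\,\Xi,\qquad\Xi=\big\||\nabla g|\,\varphi\big\|^2 .
\end{align}

Put $v=g\varphi$. Pairing the first equation of \eqref{eq:freq} with $g^2\varphi$ gives $M-z\epsilon=\ip{v}{gf}$, where
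\[
M=\|v/\rho\|^2+\mathcal E(v)+(1-z)\ip{v}{Av},\qquad
\epsilon=\sum_{j,l}A_{jl}\,g_j(g_j-g_l)\bar\varphi_j\varphi_l .
\]
Here $\mathrm{Re}(1-z)\ge0$ and $\ip{v}{Av}=\|v\|^2-\mathcal E(v)\ge0$. So $|M|$ is at least $\|v/\rho\|^2+\mathcal E(v)$, and also at least $|1-z|(\|v\|^2-\mathcal E(v))$. Since $|1-z|\le2$, it follows that $Q(v)\le4|M|$.

Because $A$ is symmetric and $\bar v_l\varphi_l$ is real,
\[
\mathrm{Re}\,\epsilon=\tfrac12\sum_{j,l}A_{jl}(g_j-g_l)^2\,\mathrm{Re}(\bar\varphi_j\varphi_l),\qquad
\mathrm{Im}\,\epsilon=\sum_{j,l}A_{jl}(g_j-g_l)\,\mathrm{Im}\big((\bar v_j-\bar v_l)\varphi_l\big).
\]
Cauchy--Schwarz gives
\[
|\epsilon|\le\tfrac12\Xi+\sqrt{2\mathcal E(v)\,\Xi}\le\tfrac12|M|+\tfrac32\Xi .
\]
Thus $|M|\le2|\ip{v}{gf}|+3\Xi$, which proves \eqref{eq:cacc}.

Now let $g$ be a positive function of $\rho$ with $|d\log g/d\log\rho|\le8$. Along an edge, $\rho$ changes by at most $1/100$. Hence
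\begin{align}\label{eq:grad}
|\nabla g|\le g\Big[\Big(1-\frac1{100\rho}\Big)^{-8}-1\Big]\le\frac{g}{10\rho}.
\end{align}
Then $12\,\Xi\le0.12\,Q(v)$, and \eqref{eq:cacc} gives $Q(v)\le10|\ip{v}{gf}|$. Since $Q(v)\ge\|(\rho^{-2}+\mu)^{1/2}v\|^2$, Cauchy--Schwarz yields
\begin{align}\label{eq:agmon}
\big\|(\rho^{-2}+\mu)^{1/2}g\varphi\big\|^2\le Q(g\varphi)\le100\,\big\|(\rho^{-2}+\mu)^{-1/2}gf\big\|^2 .
\end{align}

\subsection*{B.2 Proof of Lemma \ref{lem:sweep}}
\emph{Part (a).} Take $g=\rho^{-2}(\rho^{-2}+\mu)^{-1/2}$ in \eqref{eq:agmon}. This gives
$\|\rho^{-2}\varphi\|\le10\|(1+\mu\rho^2)^{-1}f\|$. The claim follows from \eqref{eq:freq} and \eqref{eq:bdry}.

\emph{Part (b).} Let $\rho_*=r/200$, and take $g=\max\{\rho^{-1}-\rho_*^{-1},0\}$. Then $gf=0$, and \eqref{eq:grad} gives $|\nabla g|\le|\nabla\rho^{-1}|\le\rho^{-2}/10$. By \eqref{eq:cacc},
\[
\|g\varphi/\rho\|^2\le0.12\,\|\rho^{-2}\varphi\|^2 .
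\]
Where $\rho\le\rho_*/2$, we have $g\ge1/(2\rho)$. Elsewhere, $\rho^{-4}\le16\rho_*^{-4}$. Therefore
\[
\|\rho^{-2}\varphi\|^2\le0.48\,\|\rho^{-2}\varphi\|^2+16\rho_*^{-4}\|\varphi\|^2 .
\]
Since $f$ vanishes off $U$, this and \eqref{eq:bdry} give $\|Tf\|\le Cr^{-2}\|\varphi\|$.

Next, \eqref{eq:freq} and $\rho\le r$ imply the entrywise inequality $(1+r^{-2})|\varphi|\le P|\varphi|+|f|$. The matrix $(I+r^2(I-P))^{-1}$ has nonnegative entries, so
\[
r^{-2}|\varphi|\le(I+r^2(I-P))^{-1}1_E|f| .
\]
By Lemma \ref{lem:green}, the squared Hilbert--Schmidt norm of $(I+r^2(I-P))^{-1}1_E$ is at most $C|E|r^{-d}$. This proves (b).

\emph{Part (c).} Take $g=W^a\rho^{-2}$, so that $v=g\varphi=1_UW^aTf$. By \eqref{eq:agmon},
\[
r^2Q(v)\le100\,\|r\rho gf\|^2=100\,\|W^{a+1}f\|^2 .
\]
Since $\rho\le r$ and $I-A\succeq I-P$, both $\|\Lambda_r^{1/2}v\|^2$ and $\|Wv\|^2$ are at most $r^2Q(v)$.

It remains to treat $v'=1_{U^c}W^aTf$. We have $\Lambda_r\preceq4r^2I$, and $W=r$ on $U^c$. By \eqref{eq:bdry},
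\[
\|\Lambda_r^{1/2}v'\|\le2r^{a+1}\big(\|1_{U^c}f\|+\|1_\partial\varphi\|\big)\le2\|W^{a+1}f\|+C\|Wv\|\le C\|W^{a+1}f\| .
\]
Adding the bounds for $v$ and $v'$ proves (c).

\end{document}
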